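# Sharp convergence rates and an ergodic theorem for the inductive Thompson mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mostajeran, Da Costa, Van Goffrier, and Sepulchre introduced a mean of symmetric positive definite (SPD) matrices that needs only extreme generalized eigenvalues. They proved that a cyclic iteration along Thompson geodesics converges to it. We show that the error after $p$ passes over the data is $O(p^{-\kappa})$, where $\kappa$ is the average of $r/(e^r-1)$ over the Hilbert distances $r$ from the mean to the data. The constant is independent of the dimension and of the number of matrices. The exponent is sharp, and the true exponent can be arbitrarily small for four $4\times4$ matrices. We give a replacement iteration that has the same cost per pass and converges geometrically. We also extend the mean to all integrable probability measures on the interior of a normal cone in a Banach space. Finally, for any data sequence with bounded empirical first moments, we give a necessary and sufficient condition for convergence. It yields a pointwise ergodic theorem under the optimal moment assumption.

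## 1. Introduction

Averaging SPD matrices is a basic step in diffusion tensor imaging [15], in the classification of brain signals [2], and in other applications whose data lie in a convex cone. The usual affine-invariant average is the Karcher mean. Its computation involves full generalized spectra and generally destroys sparsity.

Mostajeran, Da Costa, Van Goffrier, and Sepulchre [11, 12] proposed an alternative based on Nussbaum's geodesic $X*_tY$ for the Thompson metric [13]. This geodesic is a linear combination of $X$ and $Y$ whose coefficients involve only two extreme generalized eigenvalues. Their main theorem [11, Section 4.3] concerns the iteration
$$X_{i+1}=X_i*_{1/(i+1)}Y_j,\qquad j\equiv i \pmod k,$$
for $Y_1,\dots,Y_k$ in the space $\mathbb S^n_{++}$ of SPD matrices. It states that, from any initialization, $X_i$ converges to the unique point at which the initial velocities of the geodesics to the $Y_j$ sum to zero. They also indicate an extension to other finite-dimensional cones. The proof uses compactness and Brouwer's theorem, and no rate is stated.

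More is known about inductive approximations of the Karcher mean. Sturm [17] proved a law of large numbers in Hadamard spaces, and Holbrook [6] treated cyclic matrix data. Antezana, Ghiglioni, and Stojanoff [1] obtained an ergodic theorem. Lim and Pálfia [10] proved the strong law for integrable random positive operators, and Léka and Pálfia [8] treated generalized Karcher means. These results concern other means and do not cover $*_t$. The relevant tool for $*_t$ has been an inequality of Nussbaum and Walsh [14], whose contraction factor degenerates on unbounded sets.

### 1.1. Hilbert and Thompson geometries

Throughout, $K$ is a closed convex cone with nonempty interior $K^\circ$ in a real Banach space $V\ne\{0\}$. We write $x\le y$ when $y-x\in K$. We assume that $K$ is *normal*: for some constant $c$, $0\le x\le y$ implies $\|x\|\le c\|y\|$. Examples are all closed, solid, pointed cones in finite dimension and the cone of positive operators on a Hilbert space.

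For $x,y\in K^\circ$, let $\alpha=\alpha(x,y)$ and $\beta=\beta(x,y)$ be the best constants in $\alpha x\le y\le\beta x$. For SPD matrices these are the extreme eigenvalues of $YX^{-1}$. The Hilbert and Thompson metrics are
$$d_H(x,y)=\log(\beta/\alpha),\qquad d_T(x,y)=\max\{|\log\alpha|,|\log\beta|\}.$$

We use the following standard facts [9, 13, 18]. The function $d_H$ is a metric on rays, and its balls are closed under positive linear combinations. The metric $d_T$ is complete and induces the norm topology on $K^\circ$. Each $z\in K^\circ$ defines an equivalent norm $\|v\|_z=\inf\{\lambda>0:-\lambda z\le v\le\lambda z\}$. Directly from the definitions,
$$
\begin{gathered}
d_H\le 2d_T,\qquad \|\cdot\|_z\le e^{d_T(x,z)}\|\cdot\|_x,\qquad \|x-z\|_z\le e^{d_T(x,z)}-1,\\
d_T(x,x')\le2\|x-x'\|_z\quad\text{if }x,x'\ge z/2.
\end{gathered}\tag{1.1}
$$

We fix a nonzero linear functional $f$ that is nonnegative on $K$, such as the trace, and rescale it when convenient. It satisfies $|f(v)|\le f(z)\|v\|_z$. Since $\alpha\le f(y)/f(x)\le\beta$,
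$$d_T(x,y)\le d_H(x,y)+|\log f(x)-\log f(y)|.\tag{1.2}$$

Our rates involve the function
$$B(r)=\frac{r}{e^r-1}\quad(r>0),\qquad B(0)=1.$$
It is positive, decreasing, convex, and $\frac12$-Lipschitz on $[0,\infty)$.

### 1.2. Paper organization and contributions

In Section 2, we show that a positive multiple of $x*_ty$ is an order-preserving, homogeneous function of $x$. This gives a global contraction inequality whose factor depends on only one of the two points being compared (Proposition 2.4).

In Section 3, we identify the mean as a nonlinear Perron eigenvector. We prove that it exists and is unique for every integrable measure on $K^\circ$ (Theorem 3.2), and that a power iteration computes it at a geometric rate (Theorem 3.3).

Section 4 contains the main results. Theorem 4.5 characterizes convergence of the inductive sequence for general data and quantifies it. Theorem 4.6 applies this to the setting of [11]: if the $Y_j$ are not all proportional and $X^*$ is their mean, then
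$$d_T(X_i,X^*)\le C\,(k/i)^{\kappa},\qquad \kappa=\frac1k\sum_{j=1}^kB\big(d_H(X^*,Y_j)\big).$$
Corollary 4.7 is the ergodic theorem. Theorem 4.8 shows that the exponent $\kappa$ cannot be increased.

From [11] we take the map $F$ of Section 3, the rescaling of its eigenvector, and the division of the convergence proof into projective and radial parts. Criteria in terms of averaged noise have precedents in stochastic approximation on Hilbert spaces [4, 19].

## 2. Geodesics

Let $x,y\in K^\circ$, $r=d_H(x,y)$, and $t\in[0,1]$. Nussbaum's geodesic is
$$x*_ty=\varphi y+\psi x,\qquad \varphi=\frac{\beta^t-\alpha^t}{\beta-\alpha},\qquad \psi=\frac{\beta\alpha^t-\alpha\beta^t}{\beta-\alpha},$$
with the coefficients extended continuously to $\alpha=\beta$. Its initial velocity is
$$
\begin{gathered}
\operatorname{Log}_xy=m(x,y)\,y+h(x,y)\,x,\\
m(x,y)=\frac{\log\beta-\log\alpha}{\beta-\alpha}=\frac{B(r)}{\alpha},\qquad h(x,y)=\log\alpha-B(r).
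\end{gathered}\tag{2.1}
$$
For $c>0$, substitution gives
$$(cx)*_ty=c^{1-t}(x*_ty),\qquad \operatorname{Log}_{cx}y=c\big(\operatorname{Log}_xy-(\log c)\,x\big).\tag{2.2}$$

**Lemma 2.1.** *Let $d=d_T(x,y)$. Then*
$$\alpha^tx\le x*_ty\le\beta^tx,\qquad \beta^{t-1}y\le x*_ty\le\alpha^{t-1}y,\tag{2.3}$$
*and these four constants are optimal. Moreover,*
$$d_T(x,x*_ty)=td,\qquad\|\operatorname{Log}_xy\|_x=d,\tag{2.4}$$
$$B(r)\,x\le m(x,y)\,y\le(B(r)+r)\,x,\tag{2.5}$$
$$\|x*_ty-x-t\operatorname{Log}_xy\|_x\le(td)^2\quad\text{if }td\le1.\tag{2.6}$$

*Proof.* For real $p,q$, the definition of $\alpha$ and $\beta$ shows that $py+qx\in K$ if and only if $p\lambda+q\ge0$ for both $\lambda\in\{\alpha,\beta\}$. An inequality between linear combinations of $x$ and $y$ can therefore be tested by substituting $(1,\lambda)$ for $(x,y)$. This turns $x*_ty$ into $\lambda^t$ and $\operatorname{Log}_xy$ into $\log\lambda$, which proves (2.3) and (2.4). For (2.5), use $m\alpha=B(r)$ and $m\beta=B(r)+r$. For (2.6), use $|e^v-1-v|\le v^2$ for $|v|\le1$. ∎

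### 2.1. Monotonicity of the coefficients

For $0<a<b$, consider the Stolarsky mean [16]
$$S_t(a,b)=\frac{\int_a^b\tau^{t-1}\,d\tau}{\int_a^b\tau^{t-2}\,d\tau},\qquad S_t(a,a)=a.$$
Put $g_t(x,y)=S_t(1/\beta,1/\alpha)$. Evaluating the integrals gives $g_0=m$. For $0<t<1$ and $\alpha<\beta$ it gives
$$\frac\varphi\psi=\frac{\alpha^{-t}-\beta^{-t}}{\beta^{1-t}-\alpha^{1-t}}=\frac t{1-t}\,g_t(x,y).$$
Hence, including the case $\alpha=\beta$ by continuity,
$$x*_ty=\psi\cdot\Big(x+\frac t{1-t}\,g_t(x,y)\,y\Big).\tag{2.7}$$

**Lemma 2.2** (Monotonicity). *If $a>0$, $ax\le x'\le bx$, and $0\le t<1$, then*
$$a\,g_t(x,y)\le g_t(x',y)\le b\,g_t(x,y).$$

*Proof.* The mean $S_t$ is the average of $\tau$ over an interval against the fixed positive weight $\tau^{t-2}$. It is therefore nondecreasing in each endpoint. It is also homogeneous of degree one. The numbers $1/\beta=\sup\{\lambda:\lambda y\le x\}$ and $1/\alpha=\inf\{\lambda:x\le\lambda y\}$ are order-preserving and homogeneous of degree one in $x$. Hence so is $g_t(\cdot,y)$. ∎

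The next estimates grow only linearly with the distance to $y$, which is why a first moment will suffice.

**Lemma 2.3.** *Let $d=d_T(z,y)$ and $d_T(u,z)\le\eta\le\frac12$. Then*
$$\|\operatorname{Log}_uy-\operatorname{Log}_zy\|_z\le8(1+d)\eta.\tag{2.8}$$
*If also $t\in[0,1]$ and $td\le\eta$, then*
$$\|u*_ty-u-t\operatorname{Log}_zy\|_z\le12\,t(1+d)\eta.\tag{2.9}$$

*Proof.* Let $m,h$ be the coefficients in (2.1) at $z$, and let $m',h'$ be those at $u$. The difference in (2.8) is
$$(m'-m)y+(h'-h)z+h'(u-z).$$
Lemma 2.2 gives $|m'/m-1|\le2\eta$, and (2.5) gives $\|my\|_z\le1+2d$. By (2.1), $|h'-h|\le2\eta$ and $|h'|\le2+d$. Finally, $\|u-z\|_z\le2\eta$. The total is at most $(8+6d)\eta$.

For (2.9), note that $t\,d_T(u,y)\le\min\{2\eta,\,t(1+d)\}\le1$. By (2.6) and (1.1),
$$\|u*_ty-u-t\operatorname{Log}_uy\|_z\le4t(1+d)\eta.$$
Now add $t$ times (2.8). ∎

### 2.2. A metric inequality in Hilbert geometry

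We measure projective distances by
$$\omega(x,x')=e^{d_H(x,x')}-1\ \ge\ d_H(x,x').$$
The following proof adapts Doeblin's minorization argument for Markov chains.

**Proposition 2.4** (Hilbert contractivity). *Let $x,x',y\in K^\circ$, $0<t<1$, and $r=d_H(x,y)$. Put $\sigma=(e^{tr}-1)/(e^r-1)$, with $\sigma=t$ if $r=0$. Then*
$$\omega(x*_ty,\,x'*_ty)\le(1-\sigma)\,\omega(x,x')\le\big(1-tB(r)\big)\,\omega(x,x').$$

*Proof.* Take the best constants in $ax\le x'\le bx$, and put $g=\frac t{1-t}g_t(x,y)$. By (2.7) and Lemma 2.2, the two geodesic points are positive multiples of
$$v=x+gy,\qquad v'=x'+qgy$$
for some $q\in[a,b]$. By (2.3), $\varphi y\ge\varphi\alpha^{1-t}(x*_ty)$. Since $\varphi\alpha^{1-t}=\sigma$, this says that $gy\ge\sigma v$. Consequently,
$$v'-av\ge(q-a)\sigma v,\qquad bv-v'\ge(b-q)\sigma v.$$
Thus $a'v\le v'\le b'v$ with $a'\ge a$ and $b'-a'=(1-\sigma)(b-a)$. It follows that
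$$\omega(v,v')\le\frac{b'-a'}{a'}\le(1-\sigma)\frac{b-a}a=(1-\sigma)\,\omega(x,x').$$
The second inequality follows from $e^{tr}-1\ge tr$. ∎

*Remark.* Nussbaum and Walsh [14, Theorem 1.2] obtain the factor $1-\sigma$ for $d_H$ itself when $r$ bounds both $d_H(x,y)$ and $d_H(x',y)$. In Proposition 2.4 the point $x'$ is arbitrary.

## 3. The Thompson mean as a nonlinear eigenvector

Let $\mathcal P^1$ be the set of Borel probability measures $\mu$ on $K^\circ$ that are concentrated on a separable set and satisfy $\int d_T(x,y)\,d\mu(y)<\infty$ for one, hence every, $x$. For $\mu\in\mathcal P^1$, define
$$F(x)=\int m(x,y)\,y\,d\mu(y),\qquad G(x)=\int\operatorname{Log}_xy\,d\mu(y).$$
These Bochner integrals exist by Lemma 2.1, and $G(x)-F(x)$ is a multiple of $x$. Put
$$\bar r(x)=\int d_H(x,y)\,d\mu(y),\qquad\kappa(x)=\int B(d_H(x,y))\,d\mu(y).$$
Jensen's inequality and (2.5) give
$$\kappa(x)\ge B(\bar r(x)),\qquad \kappa(x)\,x\le F(x)\le(\kappa(x)+\bar r(x))\,x.\tag{3.1}$$
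Thus $F$ maps $K^\circ$ to itself. By Lemma 2.2, it is order-preserving and homogeneous of degree one.

**Lemma 3.1.** *For all $x,x'\in K^\circ$,*
$$\omega(F(x),F(x'))\le(1-e^{-\bar r(x)})\,\omega(x,x').$$

*Proof.* Take the best constants in $ax\le x'\le bx$. Then $q(y)=m(x',y)/m(x,y)$ lies in $[a,b]$. By (2.5) and (3.1),
$$m(x,y)\,y\ge\sigma(y)F(x),\qquad \sigma(y)=\frac{B(d_H(x,y))}{\kappa(x)+\bar r(x)}.$$
Hence
$$F(x')-aF(x)\ge\Big(\int(q-a)\sigma\,d\mu\Big)F(x),\qquad bF(x)-F(x')\ge\Big(\int(b-q)\sigma\,d\mu\Big)F(x).$$
As in Proposition 2.4, $\omega$ is contracted by the factor $1-\int\sigma\,d\mu$. Finally, by (3.1),
$$\int\sigma\,d\mu=\frac{\kappa(x)}{\kappa(x)+\bar r(x)}\ge\frac{B(\bar r(x))}{B(\bar r(x))+\bar r(x)}=e^{-\bar r(x)}.\qquad∎$$

**Theorem 3.2** (Existence and uniqueness). *For every $\mu\in\mathcal P^1$, the equation*
$$\int\operatorname{Log}_xy\,d\mu(y)=0\tag{3.2}$$
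*has a unique solution $\mathcal M(\mu)\in K^\circ$. The eigenvectors of $F$ in $K^\circ$ are exactly its positive multiples.*

*Proof.* We first find an invariant Hilbert ball. Fix $z\in K^\circ$ and write $r=d_H(z,y)$. Suppose $d_H(x,z)\le R$, and scale $x$ so that $\alpha(z,x)=1$. Then $z\le x\le e^Rz$, so
$$F(x)\ge F(z)\ge\kappa(z)z.$$

We bound the integrand of $F(x)$ from above in two ways. First, Lemma 2.2 and (2.5) give $m(x,y)y\le e^R(1+r)z$. Second, (2.5) gives
$$m(x,y)\,\alpha(z,y)\,z\le m(x,y)\,y\le(1+R+r)\,x.$$
Since $\alpha(z,x)=1$, this forces $m(x,y)\alpha(z,y)\le1+R+r$. Hence $m(x,y)y\le e^r(1+R+r)z$. Combining the bounds,
$$e^{d_H(F(x),z)-R}\le\frac1{\kappa(z)}\int\min\{1+r,\ e^{r-R}(1+R+r)\}\,d\mu(y).$$
The right side tends to zero as $R\to\infty$ by dominated convergence. So the ball of radius $R$ about $z$ is invariant for some $R$.

Set $u_0=z/f(z)$ and $u_{p+1}=F(u_p)/f(F(u_p))$. Then $\bar r(u_p)\le R+\bar r(z)$ for all $p$, so $\omega(u_p,u_{p+1})$ decays geometrically by Lemma 3.1. By (1.2) and completeness, $u_p$ converges in $d_T$ to a point $u$ with $f(u)=1$. Lemma 3.1 gives $d_H(F(u),u)=0$, so $u$ is an eigenvector. The same lemma shows that every eigenvector in $K^\circ$ lies on the ray of $u$.

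Every solution of (3.2) is an eigenvector of $F$, so it has the form $cu$. Since $G(u)=f(G(u))\,u$, equation (2.2) gives
$$G(cu)=c\big(f(G(u))-\log c\big)u.$$
This vanishes exactly when $c=\exp f(G(u))$. ∎

For the uniform measure on $Y_1,\dots,Y_k\in\mathbb S^n_{++}$, equation (3.2) is the equation that characterizes the mean of [11].

**Theorem 3.3** (Power iteration). *Let $\mu\in\mathcal P^1$ and $x^*=\mathcal M(\mu)$. From any $u_0\in K^\circ$ with $f(u_0)=1$, define*
$$u_{p+1}=\frac{F(u_p)}{f(F(u_p))},\qquad \hat x_p=e^{f(G(u_p))}\,u_p.$$
*Then $d_T(\hat x_p,x^*)=O(\varrho^p)$ with $\varrho=1-e^{-\bar r(x^*)}$. If $\mu$ is supported on finitely many points with Hilbert diameter $\Delta$, this also holds with $\varrho=\tanh(\Delta/4)$.*

*Proof.* Let $u=x^*/f(x^*)$. By (1.2) and Lemma 3.1,
$$d_T(u_p,u)\le\omega(u_p,u)\le(1-e^{-\bar r(x^*)})^p\,\omega(u_0,u).$$
Integrating (2.8) gives $|f(G(u_p))-f(G(u))|=O(d_T(u_p,u))$. This proves the first claim.

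If the support is $\{Y_1,\dots,Y_k\}$, then $F$ is the composition of $x\mapsto(m(x,Y_j))_j$ with the linear map $(c_j)\mapsto\sum_j\mu(\{Y_j\})c_jY_j$. By Lemma 2.2, the first map is nonexpansive into the Hilbert geometry of the positive orthant. The second sends the open orthant to a set of Hilbert diameter at most $\Delta$. By Birkhoff's theorem [3, 9], such a linear map contracts $d_H$ by the factor $\tanh(\Delta/4)$. The same argument now proves the second claim. ∎

For $k$ matrices, one step uses $2k$ extreme generalized eigenvalues, as does one pass of the algorithm in [11]. From $p=1$ on, the iterates are positive combinations of the data, so any common linear structure is preserved.

## 4. Inductive mean of a sequence of points in a cone

Let $(y_i)_{i\ge1}$ be any sequence in $K^\circ$, and fix a gain $\gamma\ge1$. From $x_1\in K^\circ$, generate
$$x_{i+1}=x_i*_{t_i}y_i,\qquad t_i=\frac\gamma{i+\gamma}.\tag{4.1}$$
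The algorithm of [11] is the case of periodic data and $\gamma=1$.

### 4.1. Mathematical preliminaries

Fix a candidate limit $z\in K^\circ$. Write $\|\cdot\|=\|\cdot\|_z$ and
$$d_i=d_T(z,y_i),\qquad r_i=d_H(z,y_i),\qquad \xi_i=\operatorname{Log}_zy_i,\qquad\Xi_i=\sum_{l=1}^i\xi_l.$$
Through Theorem 4.5, we assume that there are $A\ge1$ and an integer $N\ge1$ with
$$\sum_{l=1}^i(1+d_l)\le Ai\qquad(i\ge N).\tag{M}$$
Such constants exist precisely when the empirical first moments of the data are bounded, a property that does not depend on $z$.

For the quantitative statements we also assume that there are $s,\kappa\in(0,1]$ with $\gamma\kappa\ne s$ such that, for all $i\ge N$,
$$d_T(x_N,z)\le A,\qquad\frac{\|\Xi_i\|}i\le A\Big(\frac Ni\Big)^s,\qquad\frac1i\sum_{l=1}^iB(r_l)\ge\kappa-A\Big(\frac Ni\Big)^s.\tag{Q}$$
We then put $\theta=\min\{\gamma\kappa,s\}$, so that $\theta<\gamma$. Under (Q), the constants $C$ and the integers $L\ge2$ below depend only on $A,s,\kappa,\gamma$, and may change from line to line.

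Put $w_i=(1+d_i)/i$. Condition (M) gives, for $i\ge j\ge N$,
$$w_j\le A,\qquad\sum_{l=j}^{2j-1}w_l\le2A,\qquad\sum_{l=j}^{i-1}w_l\le2A\Big(1+\log_2\frac ij\Big).\tag{4.2}$$
By (2.4) and the triangle inequality,
$$1+d_T(x_{i+1},z)\le(1+\gamma w_i)\big(1+d_T(x_i,z)\big).$$
Hence under (Q), for any such $L$,
$$d_T(x_i,z)\le C\qquad(N\le i\le LN).\tag{4.3}$$

We need a weighted version of a classical lemma of Chung [5].

**Lemma 4.1.** *Let $i_0\ge N$ and $\lambda,A'>0$. Suppose $a_i,\eta_i\ge0$ and $c_i\in\mathbb R$ satisfy*
$$a_{i+1}\le e^{-c_i}a_i+w_i\eta_i,\qquad\sum_{l=j}^{i-1}c_l\ge\lambda\log\frac ij-A'\qquad(i\ge j\ge i_0).$$

1. *If $\eta_i\to0$, then $a_i\to0$.*
2. *If $a_{i_0}\le A'$ and $\eta_i\le A'(i_0/i)^\nu$ with $0<\nu\ne\lambda$, then $a_i\le C'(i_0/i)^{\min\{\lambda,\nu\}}$ for $i\ge i_0$, where $C'$ depends only on $A,A',\lambda,\nu$.*

*Proof.* Iterating the recursion gives
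$$a_i\le e^{A'}\Big[\Big(\frac{i_0}i\Big)^\lambda a_{i_0}+\sum_{j=i_0}^{i-1}\Big(\frac{j+1}i\Big)^\lambda w_j\eta_j\Big].$$
Group the indices into blocks $2^pi_0\le j<2^{p+1}i_0$ and use (4.2):
$$a_i\le e^{A'}\Big(\frac{i_0}i\Big)^\lambda\Big[a_{i_0}+2^{\lambda+1}A\sum_{p\ge0,\ 2^pi_0\le i}2^{p\lambda}\sup_{j\ge2^pi_0}\eta_j\Big].$$
The weights $(2^pi_0/i)^\lambda$ have bounded sum, and each tends to zero as $i\to\infty$. This proves the first claim. The second follows by summing a geometric series with ratio $2^{\lambda-\nu}$. ∎

We compare $x_i$ with an explicit approximate trajectory. Define
$$z_i=z+t_{i-1}\Xi_{i-1},\qquad\epsilon_i=\frac{2\gamma}i\big(\|\Xi_{i-1}\|+\|\Xi_i\|\big).$$
Since $t_i\le t_{i-1}\le\gamma/i$ and $d_i=\|\xi_i\|$, each of $\|z_i-z\|$, $\|z_{i+1}-z\|$, and $t_id_i$ is at most $\epsilon_i/2$. If $\epsilon_i\le1$, then $z_i,z_{i+1}\ge z/2$ and $d_T(z_i,z)\le\epsilon_i$. Under (Q),
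$$\epsilon_i\le4\gamma A\,(N/i)^s\qquad(i>N).\tag{4.4}$$

**Lemma 4.2.** *Suppose $\epsilon_i\le\frac14$, $u\in K^\circ$, and $\eta:=\epsilon_i+d_T(u,z_i)\le\frac14$. Then $u*_{t_i}y_i\ge z/2$ and*
$$\big\|(u*_{t_i}y_i-z_{i+1})-(u-z_i)\big\|\le13\gamma\,w_i\eta.$$

*Proof.* We have $d_T(u,z)\le\eta$ and $t_id_i\le\eta/2$. By (2.4),
$$d_T(u*_{t_i}y_i,z)\le\eta+t_i(d_i+\eta)\le\tfrac58<\log2,$$
which proves the first claim. Next,
$$z_{i+1}-z_i=t_i\xi_i-(t_{i-1}-t_i)\,\Xi_{i-1}.$$
Since $t_{i-1}-t_i\le\gamma/i^2$, the last term has norm at most $w_i\eta$. By (2.9), $\|u*_{t_i}y_i-u-t_i\xi_i\|\le12\gamma w_i\eta$. Adding these bounds proves the second claim. ∎

### 4.2. Hilbert projective convergence

Put $E_i=\omega(x_i,z_i)$ whenever $\epsilon_i\le1$.

**Proposition 4.3** (Hilbert convergence). *If $\Xi_i/i\to0$, then $E_i\to0$. Under (Q), there are $L,C$ with $E_i\le C(N/i)^\theta$ for $i\ge LN$.*

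*Proof.* In both cases $\epsilon_i\to0$. We work beyond an index $i_0\ge N$ after which $\epsilon_i\le\frac14$. Lemma 4.2 with $u=z_i$, together with (1.1), gives
$$d_H(z_i*_{t_i}y_i,\,z_{i+1})\le\delta_i:=52\gamma w_i\epsilon_i.$$
Also $B(d_H(z_i,y_i))\ge B(r_i)-\epsilon_i$. Apply Proposition 2.4 with $x=z_i$ and $x'=x_i$, and then the triangle inequality for $d_H$:
$$1+E_{i+1}\le e^{\delta_i}\big[1+(1-t_iB(r_i)+t_i\epsilon_i)E_i\big].$$
Since $t_i\le\gamma w_i$ and $\delta_i\le13\gamma A$, we obtain
$$E_{i+1}\le e^{-c_i}E_i+Cw_i\epsilon_i,\qquad c_i=t_iB(r_i)-53\gamma w_i\epsilon_i.\tag{4.5}$$

Let $b_l=\frac1l\sum_{j\le l}B(r_j)\in(0,1]$. Summation by parts gives
$$\sum_{l=j}^{i-1}\frac{B(r_l)}l\ge\sum_{l=j}^{i-1}\frac{b_l}{l+1}-1.$$
Since $t_l\ge\gamma/l-\gamma^2/l^2$, it follows that
$$\sum_{l=j}^{i-1}c_l\ge\gamma\sum_{l=j}^{i-1}\frac{b_l}l-53\gamma\sum_{l=j}^{i-1}w_l\epsilon_l-C.\tag{4.6}$$
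The constants in (4.5) and (4.6) depend only on $A$ and $\gamma$.

By (M) and Jensen's inequality, $b_l\ge B(2A)$ for $l\ge N$. Enlarge $i_0$ so that $\sup_{l\ge i_0}\epsilon_l$ is sufficiently small. Then (4.2) and (4.6) verify the hypothesis of Lemma 4.1 with $\lambda=B(2A)/2$. Hence $E_i\to0$.

Under (Q), (4.4) allows us to take $i_0=LN$, and then $E_{i_0}\le C$ by (4.3). The series $\sum_{l>N}w_l\epsilon_l$ is bounded by $C$, by (4.2) and (4.4). So is $\sum_{l\ge N}l^{-1}(N/l)^s$. Thus the right side of (4.6) is at least $\gamma\kappa\log(i/j)-C$. Apply Lemma 4.1 with $\lambda=\gamma\kappa$ and $\nu=s$. ∎

### 4.3. Convergence

Normalize $f(z)=1$, and put $\zeta_i=\log(f(x_i)/f(z_i))$ whenever $\epsilon_i\le1$.

**Proposition 4.4** (Radial convergence). *If $\Xi_i/i\to0$, then $\zeta_i\to0$. Under (Q), there are $L,C$ with $|\zeta_i|\le C(N/i)^\theta$ for $i\ge LN$.*

*Proof.* Let $u_i=e^{-\zeta_i}x_i$, so that $f(u_i)=f(z_i)$. By (1.2) and Proposition 4.3,
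$$\eta_i:=\epsilon_i+d_T(u_i,z_i)\le\epsilon_i+E_i\to0.$$
By (2.2),
$$\zeta_{i+1}=(1-t_i)\zeta_i+\log\frac{f(u_i*_{t_i}y_i)}{f(z_{i+1})}.$$
Once $\eta_i\le\frac14$, Lemma 4.2 shows that the numerator and denominator are at least $\frac12$ and differ by at most $13\gamma w_i\eta_i$. Hence
$$|\zeta_{i+1}|\le e^{-t_i}|\zeta_i|+26\gamma w_i\eta_i.$$
Lemma 4.1 with $\lambda=\gamma$ gives $\zeta_i\to0$.

Under (Q), we have $\eta_i\le C(N/i)^\theta\le\frac14$ for $i\ge i_0=LN$, after enlarging $L$. Also $|\zeta_{i_0}|\le C$ by (4.3). The second part of Lemma 4.1 applies with $\nu=\theta<\gamma$. ∎

We can now prove the main theorem.

**Theorem 4.5** (Convergence). *Let $z\in K^\circ$, and let $(y_i)\subset K^\circ$ satisfy $\sup_i\frac1i\sum_{l\le i}d_T(z,y_l)<\infty$. Let $(x_i)$ be generated by (4.1) from any $x_1\in K^\circ$ with any $\gamma\ge1$. Then*
$$x_i\to z\quad\Longleftrightarrow\quad\frac1i\sum_{l=1}^i\operatorname{Log}_zy_l\to0.$$
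*If (M) and (Q) hold, then*
$$d_T(x_i,z)\le C\,(N/i)^{\min\{\gamma\kappa,\,s\}}\qquad(i\ge N),$$
*where $C$ depends only on $A,s,\kappa,\gamma$.*

*Proof.* By (1.2), $d_T(x_i,z)\le E_i+|\zeta_i|+\epsilon_i$ whenever $\epsilon_i\le1$. Sufficiency and the rate follow from Propositions 4.3 and 4.4 and from (4.4). The range $N\le i\le LN$ is covered by (4.3).

Conversely, suppose $x_i\to z$. By (2.4),
$$\eta_i:=d_T(x_i,z)+t_id_i\le2d_T(x_i,z)+d_T(x_i,x_{i+1})\to0.$$
For large $i$, (2.9) therefore gives
$$\|\gamma\xi_i-(i+\gamma)(x_{i+1}-x_i)\|\le12\gamma(1+d_i)\eta_i.$$
The Cesàro means of the right side tend to zero by (M). Moreover,
$$\sum_{l=1}^i(l+\gamma)(x_{l+1}-x_l)=(i+\gamma)(x_{i+1}-z)-\gamma(x_1-z)-\sum_{l=1}^i(x_l-z),$$
and this tends to zero after division by $i$. Hence $\Xi_i/i\to0$. ∎

**Theorem 4.6** (Rate for cyclic data). *Let $Y_1,\dots,Y_k\in K^\circ$ have Hilbert diameter $\Delta$, and let $y_i=Y_j$ for $i\equiv j\pmod k$. Put*
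$$x^*=\mathcal M\Big(\frac1k\sum_{j=1}^k\delta_{Y_j}\Big),\qquad\kappa=\frac1k\sum_{j=1}^kB\big(d_H(x^*,Y_j)\big).$$
*Then $\kappa\ge B(\Delta)$ and $x_i\to x^*$. If $\gamma\kappa\ne1$ and $D$ bounds the Thompson diameter of $\{x_1,Y_1,\dots,Y_k\}$, then*
$$d_T(x_i,x^*)\le C\,(k/i)^{\min\{\gamma\kappa,\,1\}}\qquad(i\ge1),$$
*where $C$ depends only on $D,\kappa,\gamma$.*

*Proof.* As an eigenvector of $F$, the point $x^*$ is a positive combination of the $Y_j$. Thus $d_H(x^*,Y_j)\le\Delta$, and so $\kappa\ge B(\Delta)$. Take $z=x^*$. Then $\Xi_{pk}=0$ for all $p$, so Theorem 4.5 gives $x_i\to x^*$.

Each $x_i$ is a nonnegative combination of $x_1,Y_1,\dots,Y_k$. Hence $d_H(x_i,x_1)$ and $d_H(x_i,y_i)$ are at most $2D$. Rescale $f$ so that $f(x_1)=1$, which gives $|\log f(y_i)|\le D$. Both $\log\alpha(x_i,y_i)$ and $\log\beta(x_i,y_i)$ lie within $2D$ of $\log f(y_i)-\log f(x_i)$. By (2.3),
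$$|\log f(x_{i+1})|\le(1-t_i)|\log f(x_i)|+3Dt_i.$$
So $|\log f(x_i)|\le3D$, and (1.2) gives $d_T(x_i,x_1)\le5D$. The same bound holds for the limit $x^*$. Therefore
$$d_T(x_i,x^*)\le10D,\qquad d_i\le6D,\qquad\|\Xi_i\|\le6Dk,\qquad\sum_{l\le i}B(r_l)\ge\kappa i-k.$$
Thus (M) and (Q) hold with $N=k$, $s=1$, and $A=1+10D$. For $i<k$, the bound $10D$ suffices. ∎

*Remark.* If $\gamma\kappa=1$, we may decrease $\kappa$ in (Q) and obtain every exponent below one. For $\gamma=1$ this case occurs only when all the $Y_j$ are proportional. Any gain $\gamma>1/B(\Delta)$ gives the rate $O(k/i)$. Unless all the $Y_j$ coincide, no gain gives a faster order in $i$, because $d_T(x_i,x_{i+1})=t_id_T(x_i,y_i)$.

*Remark.* The recursion in [11, Section 4.2] can be unrolled to give a rate in $d_H$ with exponent $B(R)$, where $R$ is the Hilbert diameter of the data together with the initialization. The exponent $\kappa$ is never smaller and does not depend on the initialization. For the four-matrix examples in Section 4.4, it is larger by a factor of at least $(e^{\Delta/2}+1)/2$.

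**Corollary 4.7** (Ergodic theorem). *Let $(y_i)$ be a stationary ergodic sequence with values in a separable subset of $K^\circ$ and marginal law $\mu$.*

1. *If $\mu\in\mathcal P^1$, then almost surely $x_i\to\mathcal M(\mu)$ for every $x_1$ and every $\gamma\ge1$.*
2. *If the $y_i$ are independent and $(x_i)$ converges in $K^\circ$ with positive probability, then $\mu\in\mathcal P^1$.*
3. *Suppose the $y_i$ are independent, $\dim V<\infty$, and $\int d_T(x_1,y)^2\,d\mu(y)<\infty$. Put $\kappa=\kappa(\mathcal M(\mu))$. Then for every $0<s<\frac12$, almost surely $d_T(x_i,\mathcal M(\mu))=O(i^{-\min\{\gamma\kappa,s\}})$.*

*Proof.* 1. Take $z=\mathcal M(\mu)$. The averages of a stationary ergodic sequence of Bochner integrable random vectors converge almost surely in norm to their expectation [7, Section 4.2]. Applied to $d_i$ and $\xi_i$, this gives (M) and $\Xi_i/i\to G(z)=0$. Now use Theorem 4.5.

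2\. On the event of convergence, (2.4) gives $d_T(x_1,y_i)/i\to0$. If the first moment were infinite, the second Borel–Cantelli lemma would give $d_T(x_1,y_i)>i$ infinitely often, almost surely.

3\. Increasing $s$ slightly if necessary, we may assume $s\ne\gamma\kappa$. Apply the law of the iterated logarithm to $B(r_i)$ and to the coordinates of $\xi_i$. It shows that (Q) holds with $N=1$ and an almost surely finite $A$. ∎

### 4.4. Sharpness of the exponent

We now show that no larger exponent can be guaranteed from the distribution of the distances $d_H(x^*,Y_j)$, even for generic initializations in $\mathbb S^4_{++}$.

**Theorem 4.8** (Sharpness). *Let $R_1,\dots,R_q>0$ and $\kappa=\frac1q\sum_jB(R_j)$. Suppose $\gamma\kappa<1$, which is automatic for $\gamma=1$. Choose any $c$ with*
$$1<c<\min\{2,\ 1/(\gamma\kappa),\ e^{R_1},\dots,e^{R_q}\}.$$
*Run (4.1) cyclically, in any fixed order, on the $k=4q$ matrices*
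$$
\begin{gathered}
\operatorname{diag}(e^{R_j},1,c,c),\qquad\operatorname{diag}(1,e^{R_j},c,c),\\
\operatorname{diag}(c,c,e^{R_j},1),\qquad\operatorname{diag}(c,c,1,e^{R_j}),
\end{gathered}\qquad 1\le j\le q.
$$
*Their mean $X^*$ is a multiple of $I$, at Hilbert distance $R_j$ from each matrix in the $j$th group. For all $X_1$ in an open dense subset of $\mathbb S^4_{++}$,*
$$\liminf_{i\to\infty}\ i^{\,c\gamma\kappa}\,d_H(X_i,X^*)>0.$$

Since $d_T\ge d_H/2$ and $c$ can be arbitrarily close to one, the exponent in Theorem 4.6 is optimal.

*Proof.* At $X=I$, each matrix of the $j$th group has simple extreme eigenvalues $\alpha=1$ and $\beta=e^{R_j}$. Hence
$$F(I)=\rho I,\qquad\rho=\frac1{4q}\sum_jB(R_j)(e^{R_j}+1+2c).$$
Theorem 3.2 gives the claims about $X^*$.

*Step 1: linearization.* Let $Y=\operatorname{diag}(e^R,1,c,c)$ and $X=I+H$. To first order in $H$, we have $\beta=e^R(1-H_{11})$ and $\alpha=1-H_{22}$. The derivative of $m(\cdot,Y)$ at $I$ is therefore
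$$H\mapsto\frac{(B(R)e^R-1)H_{11}+(1-B(R))H_{22}}{e^R-1}.$$
The other three matrices in the group are handled by permuting indices.

Let $\mathcal T$ be the space of traceless symmetric matrices, with the Frobenius inner product and norm $|\cdot|$. Summing the derivatives shows that $\mathcal L=\rho\,\mathrm{Id}-F'(I)$ preserves $\mathcal T$ and has the following orthogonal decomposition.

| Eigenvectors of $\mathcal L$ | Eigenvalue |
|---|---|
| $J=\frac12\operatorname{diag}(1,1,-1,-1)$ | $c\kappa$ |
| $\operatorname{diag}(1,-1,0,0)$ and $\operatorname{diag}(0,0,1,-1)$ | $(1+c\kappa)/2$ |
| matrices with zero diagonal | $\rho$ |

Since $c\kappa<1$ and $B(R)(e^R+1)=R\coth(R/2)\ge2$, we have $c\kappa<(1+c\kappa)/2\le\rho$. Put $\theta=\gamma\kappa$ and $\lambda=c\gamma\kappa$. The choice of $c$ ensures $\lambda<\min\{1,2\theta\}$.

*Step 2: one pass over the data.* Let
$$H_p=\frac{4X_{pk+1}}{\operatorname{tr}X_{pk+1}}-I\in\mathcal T.$$
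By (2.7), step $i$ acts on rays as $X\mapsto X+(\gamma/i)\,g_{t_i}(X,y_i)\,y_i$. For $i=pk+l$ and $\tau=1/p$,
$$\frac\gamma i=\frac{\gamma\tau}{k+l\tau},\qquad t_i=\frac{\gamma\tau}{k+(l+\gamma)\tau}.$$
The extreme eigenvalues are simple, and the formula for $S_t$ is smooth across $t=0$. So each step is smooth in $(X,\tau)$ near $(I,0)$. The composition of the $k$ steps is the identity at $\tau=0$, with $\tau$-derivative $\gamma F(X)$.

After normalizing the trace, we obtain a smooth map $W$ near $(0,0)\in\mathcal T\times\mathbb R$ such that
$$H_{p+1}=H_p+\tfrac1p\,W\big(H_p,\tfrac1p\big),\qquad W(0,0)=0,\qquad D_HW(0,0)=-\gamma\mathcal L.\tag{4.7}$$

Let $U$ be a nonempty, $d_T$-bounded, open set of initializations. Theorem 4.6, (1.1), and (1.2) give $|H_p|=O(p^{-\theta})$ uniformly on $U$. In particular, (4.7) applies on all of $U$ for large $p$.

*Step 3: the slow component.* Put $\pi_p=\prod_{l=1}^{p-1}(1-\lambda/l)$, which lies between two positive multiples of $p^{-\lambda}$. By (4.7), uniformly on $U$,
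$$\langle H_{p+1},J\rangle=(1-\lambda/p)\langle H_p,J\rangle+O(p^{-1-2\theta}+p^{-2}).$$
The errors remain summable after division by $\pi_{p+1}$, because $\lambda<\min\{1,2\theta\}$. Hence
$$\ell(X_1)=\lim_{p\to\infty}\frac{\langle H_p,J\rangle}{\pi_p}$$
exists locally uniformly and is continuous on $\mathbb S^4_{++}$.

If $\ell(X_1)\ne0$, then $\liminf p^\lambda|H_p|>0$. By (1.1) and (1.2), $\liminf p^\lambda d_H(X_{pk+1},X^*)>0$. The iterates within a pass move by $O(1/p)$, and $\lambda<1$. So the claimed lower bound holds on the open set $\{\ell\ne0\}$.

*Step 4: density.* It suffices to show that $\ell$ is not constant on $U$. For two initializations $X_1,X_1'\in U$, put $Z_p=(H_p'-H_p)/\pi_p$. By (4.7) and the mean value inequality, for large $p$,
$$|Z_{p+1}-P_pZ_p|\le C_U\,p^{-1-\theta}|Z_p|,\qquad P_p=\frac{\mathrm{Id}-\gamma\mathcal L/p}{1-\lambda/p}.$$
For $p\ge\gamma\rho$, the self-adjoint map $P_p$ has norm one and fixes $J$. Choose $p_0$, uniformly on $U$, so that these statements hold for $p\ge p_0$ and $C_U\sum_{p\ge p_0}p^{-1-\theta}\le\frac14$. Then $|Z_p|\le2|Z_{p_0}|$ for all $p\ge p_0$, and consequently
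$$\big|\ell(X_1')-\ell(X_1)-\langle Z_{p_0},J\rangle\big|\le\tfrac12|Z_{p_0}|.\tag{4.8}$$

For $0<t<1$, the continuous map $X\mapsto X*_tY$ is injective. Indeed, by (2.3), $Y$ and $X*_tY$ determine $\alpha$ and $\beta$. They therefore determine $\varphi$, $\psi>0$, and $X$. By invariance of domain this map is open, so $X_1\mapsto H_{p_0}$ is an open map into $\mathcal T$.

We can thus choose $X_1,X_1'\in U$ for which $Z_{p_0}$ is a nonzero multiple of $J$. Since $|J|=1$, (4.8) gives $\ell(X_1')\ne\ell(X_1)$. ∎

*Remark.* Take $\gamma=q=1$, $e^{R_1}=100$, and $c=3/2$. On these four matrices, the error of the algorithm in [11] generically decays more slowly than $i^{-0.07}$. The iteration of Theorem 3.3 has error $O((99/101)^p)$ after $p$ passes.

## 5. Conclusions

Up to scale, a step along Nussbaum's geodesic is order-preserving and homogeneous. This property replaces compactness in the study of the inductive Thompson mean. It gives existence and uniqueness for integrable measures in arbitrary dimension, an exact convergence criterion, and an ergodic theorem under the optimal moment condition.

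It also gives the sharp exponent for cyclic data in terms of the distances from the mean. That exponent can be very small, so the power iteration is asymptotically preferable when the data can be revisited, and a larger gain improves the guaranteed exponent when they cannot. For $\gamma=1$, our results place the worst-case exponent among data of Hilbert diameter $\Delta$ between $B(\Delta)$ and $B(\Delta/2)$. We have not determined its exact value as a function of $\Delta$ alone.
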